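\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scK}{\mathcal{K}}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\fhat}{\widehat f}
\newcommand{\bookbox}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Many Labels Can Be Saved?\\ Tight Selective Sampling Bounds for Decision Trees on Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments with incremental decision trees suggest that most labels in a stream can be skipped at little cost. De Rosa (2016) left open the problem of bounding this saving. We determine it for each individual tree, up to polylogarithmic factors, in every fixed dimension. Let $S_p(T)$ be the exponential of the order-$p$ R\'enyi entropy of the leaf probabilities of a tree $T$. We give a one-pass learner that reads $n$ instances and queries $N$ labels. For every distribution and every axis-parallel tree $T$, its risk exceeds that of $T$ by at most $\widetilde O\bigl(\sqrt{S_{1/2}(T)/n}+\sqrt{S_{2/3}(T)/N}\bigr)$. A lower bound, valid for every tree and every marginal, shows that a learner who is told $T$ in advance cannot do substantially better. The fraction of labels needed to match full sampling is therefore $S_{2/3}(T)/S_{1/2}(T)$. Under bounded noise we obtain fast rates, in which the orders $1/2$ and $2/3$ become $0$ and $1/2$. We also prove that the cost of not knowing the tree must grow exponentially with the dimension. The learner spreads its queries outward from regions where it has certified an improvement, and we analyze it as a long-range percolation process.
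\end{abstract}

\section{Introduction}
\label{s:intro}

\IEEEPARstart{D}{ata} streams deliver instances almost for free, while labels usually come from a human annotator. Incremental decision trees, such as Hoeffding trees~\cite{DH00}, are the standard nonparametric classifiers for such data, and several strategies exist for growing them under a label budget~\cite{ZBPH14,DR16}. The strategy of De Rosa~\cite{DR16} keeps a confidence interval at each leaf, and slows down the queries once the majority label of the leaf is settled. In the experiments of~\cite{DR16}, a small share of the labels gives nearly the accuracy of full sampling. The accompanying guarantee, however, only concerns leaves that have already been built. It does not account for structure that the learner misses by querying less. That paper closes by asking for bounds on how many labels can be given up before performance suffers.

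We answer this question tree by tree. Let $T$ be a decision tree with axis-parallel splits, let $w_\ell$ be the probability of reaching its leaf $\ell$, and define
\[
 S_{1/2}(T)=\Bigl(\sum_\ell w_\ell^{1/2}\Bigr)^{2},\qquad
 S_{2/3}(T)=\Bigl(\sum_\ell w_\ell^{2/3}\Bigr)^{3}.
\]
Both are effective numbers of leaves, and $S_{2/3}\le S_{1/2}$. Our learner reads $n$ i.i.d.\ instances once and queries at most $N$ labels. For every distribution on $\R^d\times\{0,1\}$ and every $T$, the risk of its output $\fhat$ satisfies, with high probability,
\begin{equation}
\label{eq:intro}
 R(\fhat)\le R(T)+(\ln n)^{O(d)}\left(\sqrt{\frac{S_{1/2}(T)}{n}}+\sqrt{\frac{S_{2/3}(T)}{N}}\right).
\end{equation}
There is no assumption on the marginal, on the noise, or on how close $T$ is to the Bayes classifier.

For example, suppose that $T$ has $k$ equally likely leaves inside an unknown region of probability $k^{-1/2}$, and a few leaves elsewhere. Then $S_{1/2}\asymp\sqrt k$ and $S_{2/3}\asymp1$. To make the excess risk a small fraction of $k^{-1/2}$, a passive learner may need on the order of $k^{3/2}$ labels. By~\eqref{eq:intro}, $\widetilde O(k)$ labels suffice, whatever the labels look like in the rest of the space.

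The two exponents are easy to explain when $T$ is known. A leaf that receives $N_\ell$ labels costs about $w_\ell/\sqrt{N_\ell}$ in the worst case. The stream imposes $N_\ell\lesssim nw_\ell$, which gives the first term. The best division of the budget is $N_\ell\propto w_\ell^{2/3}$, which gives the second.

Reaching this rate without knowing $T$ raises two difficulties. First, a region whose labels look like fair coins may be pure noise or may contain many small leaves of $T$, and a confidence interval for its class probability cannot tell which. Second, the coefficient of $R(T)$ in~\eqref{eq:intro} is one. The large leaves of $T$ may then contain any amount of real structure, which attracts the queries of a top-down method and may be too expensive to learn.

We therefore search from the bottom up. We test small boxes directly, to see whether relabeling them improves the current classifier. Each success pays for a fixed number of further tests around it, at every scale. Irrelevant successes do no harm, because they pay for their own exploration. The useful leaves of $T$ are clustered to a degree measured by $S_{2/3}(T)$, and this makes the tests percolate through them. The percolation graph has polylogarithmic diameter, which is what lets the search run in a single pass.

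After reviewing earlier work in Section~\ref{s:rw}, we fix notation in Section~\ref{s:prel} and state the upper and lower bounds in Section~\ref{s:main}. The learner is described in Section~\ref{s:alg} and adapted to online prediction in Section~\ref{s:online}. Section~\ref{s:concl} lists limitations and open questions. All proofs are in the appendices.

\section{Related work}
\label{s:rw}

The statistical analysis of streaming trees has concentrated on the correctness of single splits~\cite{DH00,DR16,AMV26}. For fully supervised batch learning, bounds that depend on the leaf probabilities go back to Mansour and McAllester~\cite{MM00}. Scott and Nowak~\cite{SN06} proved an oracle inequality for dyadic trees whose penalty is, up to logarithms, the first term of~\eqref{eq:intro}. This is the closest predecessor of our result, which adds the optimal dependence on a label budget. See~\cite{XGT26} for recent passive guarantees for optimal trees.

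The minimax theory of active learning~\cite{HY15,H25} applies to trees with $k$ leaves through their VC dimension. When the best tree has constant error, it gives on the order of $k/\epsilon^2$ labels for excess risk $\epsilon$, as in passive learning. Sharper results for trees need more assumptions. Balcan, Hanneke and Vaughan~\cite{BHV10} treat the uniform distribution, with constants that depend on the target. Soltani Moakhar et al.~\cite{SM26} bound the disagreement coefficient for grid-like data and trees that never test an attribute twice along a path. They show that the coefficient becomes polynomially large if either condition is dropped. Black et al.~\cite{BMSS26} study the exact recovery of axis-aligned partitions without noise. Our bounds allow any marginal, repeated attributes and arbitrary noise.

In nonparametric active learning, rates are known under regularity conditions on the boundary~\cite{CWN05,CN08} or on the regression function~\cite{M12,LCK17}. Cluster-based methods~\cite{DH08,KUB15,DF23} query within regions and refine those that appear mixed. These results do not compare the learner, with coefficient one, to an arbitrary misspecified tree.

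We borrow several ideas. Improving a classifier by overriding it on one region after another is the method of Tosh and Hsu~\cite{TH22}. Sampling around earlier successes is the principle of adaptive cluster sampling~\cite{T90}. Giving each scale the same number of random links is Kleinberg's small-world rule~\cite{K01}. Our diameter bound adapts the recursive path construction of long-range percolation~\cite{BB01,B04}. The lower bounds use Assouad's method and small-bias sets~\cite{NN93}.

\section{Decision Trees and Label Budgets}
\label{s:prel}

The examples $(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d.\ copies of $(X,Y)\in\R^d\times\{0,1\}$. Let $\eta(x)=\Pr(Y=1\mid X=x)$. The risk of a classifier is $R(f)=\Pr(f(X)\ne Y)$, and $\scE(f)$ denotes $R(f)$ minus the Bayes risk.

A \emph{tree} $T$ is a finite binary tree with tests $x_i\le\theta$ at the internal nodes and a label $y_\ell$ at each leaf $\ell\in\scL(T)$. It computes a classifier $f_T$, and we write $R(T)$ and $\scE(T)$ for $R(f_T)$ and $\scE(f_T)$. A node is identified with the set of instances that reach it. The probability of this set is the \emph{mass} of the node, written $w_\ell$ for a leaf.

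Let $n\ge2$ and $1\le N\le n$. An \emph{$(n,N)$-sampler} sees $X_1,\dots,X_n$ in order and decides whether to query $Y_t$ before seeing $X_{t+1}$. It makes at most $N$ queries and outputs a classifier $\fhat$. It may be randomized.

Very light leaves are cheaper to ignore than to learn, so the exact rate is a truncated form of the one in~\eqref{eq:intro}:
\begin{equation}
\label{eq:rate}
 \ve_T=\min_{L\subseteq\scL(T)}\Biggl\{\sum_{\ell\notin L}w_\ell+\frac1{\sqrt n}\sum_{\ell\in L}w_\ell^{1/2}+\frac1{\sqrt N}\Bigl(\sum_{\ell\in L}w_\ell^{2/3}\Bigr)^{3/2}\Biggr\}
 \le\sqrt{\frac{S_{1/2}(T)}n}+\sqrt{\frac{S_{2/3}(T)}N}\,.
\end{equation}
Its counterpart for low noise is
\begin{equation}
\label{eq:fastrate}
 \ve'_T=\min_{L\subseteq\scL(T)}\Biggl\{\sum_{\ell\notin L}w_\ell+\frac{|L|}n+\frac1N\Bigl(\sum_{\ell\in L}w_\ell^{1/2}\Bigr)^{2}\Biggr\}
 \le\frac{|\scL(T)|}n+\frac{S_{1/2}(T)}N\,.
\end{equation}

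Let $b=\lceil\log_2n\rceil$. Set $\kappa=(b+1)^d$ for real attributes, and $\kappa=2^d$ when the attributes are Boolean. For a confidence parameter $\delta\in(0,1)$, our overhead factors are powers of
\[
 \lambda=\bigl\lceil C_0\bigl(\kappa+\ln(n/\delta)\bigr)\bigr\rceil,
\]
where $C_0\ge2048$ is a sufficiently large absolute constant. We have not optimized the exponents.

\section{Label Bounds For Decision Trees}
\label{s:main}

Both upper bounds are achieved by Patch (Algorithm~\ref{alg:patch}), an $(n,N)$-sampler whose only inputs are $n$, $N$, $\delta$ and an integer $G$.

\subsection{Bound for arbitrary noise}

\bookbox{
\begin{theorem}
\label{th:upper}
Run Patch with $G=\lambda^3$. For every distribution of $(X,Y)$ and every tree $T$, with probability at least $1-\delta$,
\[
 R(\fhat)\le R(T)+\lambda^{22}\,\ve_T .
\]
\end{theorem}
}
\begin{IEEEproof}
See Appendix~\ref{pr:upper}.
\end{IEEEproof}

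The learner does not depend on $T$, so the theorem applies to the tree with the best trade-off between the two terms. The next result shows that the rate cannot be improved for any single tree.

\bookbox{
\begin{theorem}
\label{th:lower}
Fix any marginal of $X$, the splits of any tree $T$, and any $(n,N)$-sampler. The sampler may know the marginal and the splits, and may see all $n$ instances before querying. There is a function $\eta$, constant on each leaf of $T$, such that
\[
 \E\,R(\fhat)\ge R(T)+\ve_T/48
\]
when the leaves of $T$ carry their Bayes labels.
\end{theorem}
}
\begin{IEEEproof}
See Appendix~\ref{pr:lower}.
\end{IEEEproof}

\begin{remark}
For fixed $T$ and large $N$, the inequality in~\eqref{eq:rate} is an equality. Up to the overhead, a query rate of $N/n=S_{2/3}(T)/S_{1/2}(T)$ is then necessary and sufficient to retain the guarantee of full sampling. Nothing can be saved when the leaves are equally likely, and the saving grows as the tree becomes unbalanced.
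\end{remark}

\subsection{Bound for bounded noise}

We say that the distribution has \emph{margin} $h>0$ if $|2\eta(X)-1|\ge h$ almost surely. The synthetic streams of~\cite{DR16} have margin $0.4$. The learner does not need to know $h$.

\bookbox{
\begin{theorem}
\label{th:fast}
(a) Run Patch with $G=2^{\lceil\sqrt b\,\rceil}=n^{o(1)}$. For every distribution with margin $h$ and every tree $T$, with probability at least $1-\delta$,
\[
 \scE(\fhat)\le2\,\scE(T)+\lambda^{31}G\,\ve'_T/h .
\]
(b) Fix any marginal whose first attribute has no atoms, any tree $T$, and any sampler as in Theorem~\ref{th:lower}. There is a tree $T^+$, obtained by cutting each leaf of $T$ into at most three labeled parts, such that the noiseless labels $Y=f_{T^+}(X)$ give
\[
 \E\,R(\fhat)\ge\ve'_T/320\ge\ve'_{T^+}/960 .
\]
\end{theorem}
}
\begin{IEEEproof}
See Appendix~\ref{pr:fast}.
\end{IEEEproof}

\subsection{Bound for high dimensions}

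The overhead in Theorem~\ref{th:upper} is exponential in $d$. No learner can avoid this.

\bookbox{
\begin{theorem}
\label{th:dim}
Fix an integer $q\ge7$ and let $K$ be a sufficiently large power of two. There is a marginal on $\{0,1\}^d$, with $d=O_q(\ln K)$, that has the following property. For every $n$ and every $(n,N)$-sampler with $N\le K^{3-6/q}$, there are a function $\eta$ and a tree $T$ such that
\[
 S_{2/3}(T)=O(K^{1/q}),\qquad S_{1/2}(T)=O(K^{1+1/q}),\qquad \E\,R(\fhat)\ge R(T)+\frac1{4K}\,.
\]
\end{theorem}
}
\begin{IEEEproof}
See Appendix~\ref{pr:dim}.
\end{IEEEproof}

\begin{remark}
For large $q$, the theorem says that excess risk $\epsilon\asymp1/K$ requires nearly $S_{1/2}/\epsilon^2$ labels, so the saving disappears. Taking $q=14$, $N=\lfloor K^{18/7}\rfloor$ and $n\ge K^4$ gives $\ve_T=O(K^{-5/4})$, and hence an overhead of $\Omega(K^{1/4})=2^{\Omega(d)}$. For Boolean attributes, Theorem~\ref{th:upper} has overhead $2^{O(d)}\ln^{O(1)}(n/\delta)$. In that case the rate $\ve_T$ is attainable within a factor $n^{o(1)}$, for all trees, distributions and budgets, if and only if $d=o(\ln n)$.
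\end{remark}

\section{Snowball Sampling Algorithm}
\label{s:alg}

The learner works on the grid $\{0,\dots,2^r-1\}^d$. For Boolean attributes this is the instance space, with $r=1$. For real attributes we take $r=b$ and read the first $\lfloor n/2\rfloor$ instances without querying. From then on, each attribute $x_i$ is replaced by the number of these instances whose $i$th attribute is smaller than $x_i$. Subsets of the grid are identified with their preimages in $\R^d$.

A \emph{dyadic interval} is obtained from $\{0,\dots,2^r-1\}$ by repeated halving. A \emph{box} is a product of $d$ dyadic intervals, and its \emph{shape} is its vector of side lengths. There are $\kappa=(r+1)^d$ shapes, and the boxes of one shape partition the grid. Each box therefore lies in at most $\kappa$ boxes. A tree is \emph{dyadic} if each of its splits halves one side of a box. Its depth is then at most $rd\le\kappa-1$.

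Fix a classifier $f$ and a label $y$, and let $U=\{x:f(x)\ne y\}$. For a box $a$ define
\[
 p_a=\Pr(X\in a\cap U),\qquad \Delta_a=2\,\Pr(Y=y\mid X\in a\cap U)-1,
\]
with $\Delta_a=0$ if $p_a=0$. Setting $f=y$ on $a$ lowers the risk by exactly $p_a\Delta_a$. Snowball (Algorithm~\ref{alg:snow}) looks for boxes of a given shape with $p_a\ge u$ and $\Delta_a\ge\Delta$. Each call has its own $G+1$ consecutive \emph{windows} of the stream, each of length
\[
 n_0=\bigl\lfloor n/\bigl(2(G+1)\lambda^8\bigr)\bigr\rfloor .
\]
Unused windows are skipped. Patch (Algorithm~\ref{alg:patch}) tries all parameter values and applies the largest certified improvement.

\begin{algorithm}[h]
\caption{Snowball}
\label{alg:snow}
\begin{algorithmic}[1]
\REQUIRE classifier $f$, label $y$, shape $\pi$, mass $u$, advantage $\Delta$, fan-out $m$
\STATE Let $s=32\lambda/\Delta^2$ and $Q=\lfloor N/(2s\lambda^8)\rfloor$. If $n_0u<8s$, \textbf{return} $\emptyset$
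\STATE Read one window without querying. The \emph{candidates} are the boxes $a$ of shape $\pi$ for which $a\cap U$ receives at least $n_0u/2$ instances. If there are none, \textbf{return} $\emptyset$
\STATE Nominate $Q$ candidates, independently and uniformly at random
\FOR{each of the next $G$ windows}
 \STATE Test in parallel all nominated candidates that have not been tested yet. To test $a$, query the first $s$ instances of the window that fall in $a\cap U$. \emph{Accept} $a$ if there are $s$ of them and their average of $2\,\Ind{Y=y}-1$ is at least $3\Delta/4$
 \STATE If more than $Q/(\kappa m)$ boxes have been accepted in total, leave the loop
 \STATE For each newly accepted $a$ and each box $A\supseteq a$, nominate $m$ candidates, independently and uniformly among those contained in $A$
\ENDFOR
\STATE \textbf{return} the accepted boxes
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
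\caption{Patch}
\label{alg:patch}
\begin{algorithmic}[1]
\STATE Let $f\equiv0$
\FOR{$\lambda^4$ rounds}
 \STATE Call Snowball on $f$ for every $y\in\{0,1\}$, every shape $\pi$, and all $u,\Delta,1/m\in\{2^{-1},\dots,2^{-b}\}$
 \STATE Select the call that maximizes $u\Delta\times(\text{number of returned boxes})$, and set $f=y$ on its boxes
\ENDFOR
\STATE \textbf{return} $\fhat=f$
\end{algorithmic}
\end{algorithm}

A round has $2\kappa b^3\le\lambda^4$ calls, so there are at most $\lambda^8$ calls, and together they read at most $n/2$ instances. By line~6 a call makes at most $2Q$ nominations, and hence at most $N/\lambda^8$ queries. Thus Patch is an $(n,N)$-sampler. Its classifier is a list of boxes. To evaluate it at $x$, we look up the $\kappa$ boxes containing $x$ and use the most recent entry. The total running time is $n\lambda^{O(1)}$.

A call that returns at line~1 is \emph{accurate} by convention. Any other call is \emph{accurate} if the following hold for all boxes $a$ of shape $\pi$.
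\begin{itemize}
\item If $p_a\ge u$ then $a$ is a candidate, and if $p_a<u/4$ then it is not.
\item If $p_a\ge u/4$, then each of the $G$ test windows has at least $s$ instances in $a\cap U$, and the average of $2\,\Ind{Y=y}-1$ over the first $s$ of them is within $\Delta/4$ of $\Delta_a$.
\end{itemize}
In an accurate call, every tested candidate with $\Delta_a\ge\Delta$ is accepted, and every accepted box satisfies
\begin{equation}
\label{eq:gain}
 p_a\Delta_a\ge u\Delta/8 .
\end{equation}

The analysis describes a tree by its \emph{mass profile}
\[
 M_T(v)=\sum_{\ell\in\scL(T)}\min\{w_\ell,v\}.
\]
It satisfies $M_T(v)\ge v$ for $v\le1$, and $M_T(cv)\le cM_T(v)$ for $c\ge1$. The ratio $M_T(v)/v$ is roughly the size of $T$ after pruning it at mass $v$. The key lemma says that the search spreads quickly when this size is small at coarse scales.

\begin{lemma}
\label{l:spread}
Consider a call with $n_0u\ge8s$. Let $T$ be a dyadic tree, and let $\scK$ be a set of $k\ge1$ leaves of $T$ of shape $\pi$, each with $p_\ell\ge u$ and $\Delta_\ell\ge\Delta$. Let $u=v_0<v_1<\dots<v_I=1$, where $I\le\lambda$ and $2^I\le G$. Assume that
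\[
 m\ge\frac{16\lambda^5Z}{k^2u}\quad\text{and}\quad Q\ge\kappa mk,\qquad\text{where}\quad Z=\max_{0\le i<I}\;v_{i+1}\left(\frac{M_T(v_i)}{v_i}\right)^2 .
\]
Then the probability that the call is accurate and returns fewer than $k/2$ boxes is at most $2\lambda k^2e^{-\lambda}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pr:spread}.
\end{IEEEproof}

The lemma assumes nothing about the boxes outside $\scK$. This is why $T$ need not be close to the Bayes classifier.

\section{Selective Strategy for Online Prediction}
\label{s:online}

In the protocol of~\cite{ZBPH14,DR16}, the learner predicts every label of an unbounded stream, and its query rate must stay below a budget $B\in(0,1]$. Restarting Patch on epochs of doubling length gives the following guarantee.

\bookbox{
\begin{theorem}
\label{th:online}
For each $B\in(0,1]$ there is an online learner that queries at most $Bt$ of the first $t$ labels, for all $t$. For every distribution, every tree $T$ and every $t\ge3$, its expected number of mistakes on the first $t$ examples is at most
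\[
 t\,R(T)+(\ln t)^{O(d)}\left(\sqrt{t\,S_{1/2}(T)}+\sqrt{t\,S_{2/3}(T)/B}\right).
\]
\end{theorem}
}
\begin{IEEEproof}
See Appendix~\ref{pr:online}.
\end{IEEEproof}

For comparison, running an optimal passive learner on a random fraction $B$ of the stream gives a regret bound of order $\sqrt{t\,S_{1/2}(T)/B}$.

\section{Conclusions and future works}
\label{s:concl}

Competing with a decision tree takes a stream whose length is governed by the R\'enyi entropy of order $1/2$ of its leaves, and a number of labels governed by the entropy of order $2/3$. In fixed dimension, one learner meets both requirements for all trees, and neither can be relaxed for any tree. When the dimension is logarithmic in the sample size, the saving can vanish.

Our results concern rates. The overhead of Patch is large, and we make no claim about its practical performance. It outputs a list of boxes, which may be expensive to rewrite as a single tree, and it stores $\Theta(n)$ values per real attribute. We do not know whether a learner that maintains one small tree can achieve the same bounds. It is also open whether the factor $G$ in Theorem~\ref{th:fast} can be made polylogarithmic, and what the right rate is under concept drift.

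\appendices

\section{Proof of Lemma~\ref{l:spread}}
\label{pr:spread}

Write $M=M_T$. Condition on the first window and assume that the first accuracy condition holds. All leaves in $\scK$ are then candidates. Candidates are disjoint and have mass at least $u/4$, so a node of mass at most $v$ contains at most $4v/u$ of them.

For every candidate, draw in advance the nominations that it would make in line~7 if it were accepted. These nominations are the edges of a random directed graph. We show that this graph has small diameter on a subset containing half of $\scK$.

\emph{Clusters.} The $0$-clusters are the individual leaves in $\scK$. For $i\ge1$, prune $T$ below every node of mass at most $v_i$, and call the leaves of the pruned tree $i$-clusters. Each $i$-cluster lies in an $(i+1)$-cluster, and the only $I$-cluster is the root. An $(i+1)$-cluster that contains two different $i$-clusters is an internal node of $T$, so its mass is at most $v_{i+1}$.

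The number of $i$-clusters is at most $K_i=\lambda M(v_i)/v_i$. For $i=0$ this holds because $ku\le M(u)$. For $i\ge1$, each internal node of the pruned tree has mass above $v_i$, so the leaves of $T$ below it contribute at least $v_i$ to $M(v_i)$. Hence there are at most $M(v_i)/v_i$ internal nodes at each depth. The pruned tree thus has at most $1+(\kappa-1)M(v_i)/v_i\le K_i$ leaves.

\emph{Removing thin clusters.} Let $t_i=k/(2IK_i)$. While some $i$-cluster with $i<I$ contains at least one but fewer than $t_i$ of the remaining leaves of $\scK$, delete those leaves. Each cluster causes at most one deletion step, so at most $\sum_{i<I}K_it_i=k/2$ leaves are deleted. Call the others \emph{survivors}. For $i<I$, an $i$-cluster that contains a survivor contains at least $t_i$ of them.

\emph{Edges between clusters.} Let $C\ne C'$ be $i$-clusters that contain survivors and lie in the same $(i+1)$-cluster $A$. Since $A$ is a box, each survivor in $C$ makes $m$ nominations inside $A$. Each nomination hits a survivor in $C'$ with probability at least $t_iu/(4v_{i+1})$. The probability that no edge goes from a survivor in $C$ to a survivor in $C'$ is therefore at most
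\[
 \exp\left(-\frac{m\,t_i^2u}{4v_{i+1}}\right)\le\exp\left(-\frac{mk^2u}{16\lambda^4Z}\right)\le e^{-\lambda}.
\]
There are at most $Ik^2$ such ordered pairs over all $i$.

Each of the $Q$ initial nominations is a survivor with probability at least $ku/8$. Taking $i=I-1$ shows that $Z\ge1$, so $Qku/8\ge mk^2u/8\ge\lambda$. Hence, except with probability $(Ik^2+1)e^{-\lambda}\le2\lambda k^2e^{-\lambda}$, all the pairs above are joined and some survivor is nominated in line~3. Assume that this happens.

\emph{Diameter.} We claim that any survivor can reach any other survivor of the same $i$-cluster by a directed path of survivors of length at most $2^i-1$. This is trivial for $i=0$. For the inductive step, take survivors in different $i$-clusters $C,C'$ of one $(i+1)$-cluster. Walk inside $C$ to the tail of an edge into $C'$, cross it, and walk inside $C'$. The length is at most $2(2^i-1)+1=2^{i+1}-1$.

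Now suppose that the call is accurate. If it leaves the loop at line~6, it returns more than $Q/(\kappa m)\ge k$ boxes. Otherwise, a survivor at distance $j$ from the initially nominated survivor is accepted no later than test window $j+1$. Since $2^I\le G$, all survivors are accepted, and there are at least $k/2$ of them.

\section{Proof of Theorem~\ref{th:upper}}
\label{pr:upper}

We express the rates through the mass profile, reduce to dyadic trees, and show that each round closes a fixed share of the gap to $T$. The lemmas are stated so that they also cover Theorem~\ref{th:fast}(a).

For any $L\subseteq\scL(T)$ and $p\in[0,1]$ we have $M_T(v)\le\sum_{\ell\notin L}w_\ell+v^{1-p}\sum_{\ell\in L}w_\ell^p$. Take the minimizer in~\eqref{eq:rate} and $p\in\{1/2,2/3\}$. With $\ve=\ve_T$ we get
\begin{equation}
\label{eq:P}
 M_T(v)\le\ve+\min\bigl\{\ve\sqrt{nv},\;(\ve^2Nv)^{1/3}\bigr\}\qquad\text{for all }v>0 .
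\end{equation}
Likewise, the minimizer in~\eqref{eq:fastrate} and $p\in\{0,1/2\}$ give, with $\ve=\ve'_T$,
\begin{equation}
\label{eq:PP}
 M_T(v)\le\ve+\min\bigl\{\ve nv,\;\sqrt{\ve Nv}\bigr\}\qquad\text{for all }v>0 .
\end{equation}
Either inequality implies $1/n\le M_T(1/n)\le2\ve$.

\begin{lemma}
\label{l:dyadic}
Suppose that $T$ satisfies~\eqref{eq:P} or~\eqref{eq:PP} with parameter $\ve$. With probability at least $1-\delta/2$ over the construction of the grid, there is a dyadic tree $T''$ that satisfies the same inequality with parameter $\lambda^{10}\ve$ and has $R(T'')\le R(T)+2\lambda^2\ve$.
\end{lemma}
\begin{IEEEproof}
We first move the thresholds to the grid. This step is not needed for Boolean attributes. By the $\epsilon$-net theorem~\cite{HW87}, with probability $1-\delta'$ a sample of $n'$ i.i.d.\ reals meets every interval of probability at least $C\ln(2n'/\delta')/n'$, where $C$ is an absolute constant. So with probability $1-\delta/2$, for each attribute, every interval containing none of the first $\lfloor n/2\rfloor$ values has probability at most $\lambda/n$.

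Round each threshold of $T$ down to the nearest of these values, or to $-\infty$ if there is none. The resulting tree $T'$ is a tree on the grid. Rounding is monotone, so a leaf $\ell=\prod_i(\alpha_i,\beta_i]$ becomes the product $\ell'$ with its finite endpoints rounded. Thus $\Pr(X\in\ell\setminus\ell')\le\min\{w_\ell,d\lambda/n\}$, and
\[
 \xi:=\sum_\ell\Pr(X\in\ell\setminus\ell')=\sum_\ell\Pr(X\in\ell'\setminus\ell)\le M_T(d\lambda/n)\le2\lambda^2\ve .
\]
It follows that $R(T')\le R(T)+\xi$ and $M_{T'}\le M_T+\xi$.

Next we build a dyadic tree $T''$ that computes $f_{T'}$, starting from the whole grid. If the current box lies in a leaf of $T'$, it becomes a leaf with the same label. Otherwise, take the deepest node of $T'$ that contains the box. Its test separates two points of the box, and we halve the box along the attribute of this test.

Let $\prod_iJ_i$ be a leaf of $T''$ inside the leaf $\ell'=\prod_i\ell'_i$ of $T'$. If $J_i$ is not the whole range, its parent interval was halved because a test at an ancestor of $\ell'$ cuts through it. Since $\ell'_i$ lies on one side of that test, the parent interval is not contained in $\ell'_i$. So $J_i$ is a maximal dyadic subinterval of $\ell'_i$, and there are at most $2r$ of these. Each leaf of $T'$ is therefore cut into at most $(2r)^d\le\lambda^2$ pieces. Hence $M_{T''}\le\lambda^2M_T+2\lambda^4\ve$, which is at most $\lambda^5$ times the right-hand side of~\eqref{eq:P} or~\eqref{eq:PP}. Replacing $\ve$ by $\lambda^{10}\ve$ multiplies either right-hand side by at least $\lambda^5$.
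\end{IEEEproof}

\begin{lemma}
\label{l:accurate}
Given the past, each call is accurate with probability at least $1-3n2^\kappa e^{-\lambda}$.
\end{lemma}
\begin{IEEEproof}
We may assume $n_0u\ge8s$, which implies $G+1\le n$. Fix one of the at most $2^{rd}\le2^\kappa$ boxes of shape $\pi$. By the Chernoff bound, the first accuracy condition fails for it with probability at most $e^{-n_0u/12}\le e^{-\lambda}$. If $p_a\ge u/4$, a window has on average at least $2s$ instances in $a\cap U$, and it has fewer than $s$ with probability at most $e^{-s/4}\le e^{-\lambda}$. By Hoeffding's inequality, the average over $s$ instances is off by more than $\Delta/4$ with probability at most $2e^{-s\Delta^2/32}=2e^{-\lambda}$. The union bound gives a total of $2^\kappa(1+3G)e^{-\lambda}$.
\end{IEEEproof}

\begin{lemma}
\label{l:round}
Let $T$ be a dyadic tree, let $f$ be the classifier at the start of a round, and let $g=R(f)-R(T)$. Assume one of the following.
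\begin{itemize}
\item[(a)] $T$ satisfies~\eqref{eq:P}, $G=\lambda^3$, and $g\ge\lambda^{11}\ve$.
\item[(b)] $T$ satisfies~\eqref{eq:PP}, the margin is $h$, $G=2^{\lceil\sqrt b\,\rceil}$, and $g\ge\max\{\scE(T),\,\lambda^{20}G\ve/h\}$.
\end{itemize}
Then the probability that all calls of the round are accurate and the risk drops by less than $g/\lambda^3$ is at most $2\lambda n^2e^{-\lambda}$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a group of similar leaves.} For each leaf $\ell$, define $p_\ell$ and $\Delta_\ell$ using the label $y=y_\ell$. Let $D=\Pr(f(X)\ne f_T(X))$. Then $g=\sum_\ell p_\ell\Delta_\ell$ and $D=\sum_\ell p_\ell$.

The leaves with $p_\ell\le1/n$ contribute at most $M_T(1/n)\le2\ve\le g/4$ to $g$. Among the others, those with $\Delta_\ell\le g/(4D)$ contribute at most $g/4$. The remaining leaves contribute at least $g/2$, and they have $p_\ell>1/n$ and $\Delta_\ell>g/4\ge1/n$.

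Group the remaining leaves by label, by shape, and by the values $u,\Delta\in\{2^{-1},\dots,2^{-b}\}$ for which $p_\ell\in(u,2u]$ and $\Delta_\ell\in(\Delta,2\Delta]$. There are at most $2\kappa b^2$ groups, so some group $\scK$, of size $k\le n$, has $4ku\Delta\ge g/(4\kappa b^2)$. Put $\mu=ku$ and $\gamma=\mu\Delta$. Since $256\kappa b^2\le\lambda^3$,
\begin{equation}
\label{eq:group}
 \gamma\ge\frac{16g}{\lambda^3},\qquad \Delta\ge\frac g{8D},\qquad 2\ve\le\gamma\le\mu\le M_T(u).
\end{equation}
By the last chain of inequalities, the minimum in~\eqref{eq:P} or~\eqref{eq:PP} is at least $\ve$ at $v=u$. This minimum increases with $v$, so $M_T(v)$ is at most twice the minimum for all $v\ge u$.

\emph{Step 2: sufficient conditions.} Suppose that there are scales $v_0,\dots,v_I$ as in Lemma~\ref{l:spread} such that
\begin{equation}
\label{eq:suff}
 nu\Delta^2\ge\lambda^{10}G\qquad\text{and}\qquad N\mu\Delta^2\ge\lambda^{16}Z .
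\end{equation}
The first inequality gives $n_0\ge n/(8G\lambda^8)$, and then $n_0u\ge\lambda^2/(8\Delta^2)\ge8s$.

Let $m$ be the least power of two that is at least $m^*=16\lambda^5Z/(k^2u)$. Taking $i=0$ in the definition of $Z$ shows that $Z\ge uk^2$, so $16\le m\le2m^*$. The second inequality gives
\[
 \kappa mk\le\frac{32\lambda^6Z}\mu\le\frac{N\Delta^2}{64\lambda^9}=\frac N{2s\lambda^8}\,.
\]
Since $\kappa mk$ is an integer, $\kappa mk\le Q$. In particular $m\le2^b$, so the round contains a call with these parameters, and Lemma~\ref{l:spread} applies to it.

Suppose that this call returns at least $k/2$ boxes and that all calls are accurate. Then the selected call has score at least $\gamma/2$. Its boxes are disjoint, so by~\eqref{eq:gain} the risk drops by at least $\gamma/16\ge g/\lambda^3$. It remains to verify~\eqref{eq:suff}.

\emph{Step 3: case (a).} By Step~1, $\mu\le2\ve\sqrt{nu}$, and $M_T(v)\le2(\ve^2Nv)^{1/3}$ for $v\ge u$. Choose
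\[
 v_{i+1}=\min\bigl\{1,\;2v_i^{4/3}u^{-1/3}\bigr\}.
\]
Until the value $1$ is reached, $\log_2(v_i/u)=3\bigl((4/3)^i-1\bigr)$. Hence $I\le\lceil\log_{4/3}(b/3+1)\rceil$ and $2^I\le2(b/3+1)^{2.41}\le G$. The powers of $v_i$ cancel in the definition of $Z$, and we obtain
\[
 Z\le8(\ve^2N)^{2/3}u^{-1/3}\le16\,\ve^2N/\mu ,
\]
where the last step uses $\mu\le2(\ve^2Nu)^{1/3}$. Therefore
\[
 nu\Delta^2\ge\frac{\gamma^2}{4\ve^2}\qquad\text{and}\qquad\frac{N\mu\Delta^2}Z\ge\frac{\gamma^2}{16\ve^2}\,.
\]
By~\eqref{eq:group} we have $\gamma\ge16\lambda^8\ve$, so~\eqref{eq:suff} holds.

\emph{Step 4: case (b).} With margin $h$, any classifier $f'$ differs from the Bayes classifier with probability at most $\scE(f')/h$. Hence $D\le(\scE(f)+\scE(T))/h\le3g/h$. By~\eqref{eq:group}, $\Delta\ge h/24$ and $\gamma\Delta\ge\frac23\lambda^{17}G\ve$.

By Step~1, $\mu\le2\ve nu$, and $M_T(v)\le2\sqrt{\ve Nv}$ for $v\ge u$. Choose $v_{i+1}=\min\{1,Gv_i\}$. Then $I\le\lceil\sqrt b\,\rceil$, so $2^I\le G$, and $Z\le4G\ve N$. Therefore $nu\Delta^2\ge\gamma\Delta/(2\ve)$ and $N\mu\Delta^2/Z\ge\gamma\Delta/(4G\ve)$, which gives~\eqref{eq:suff}.
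\end{IEEEproof}

We can now prove the theorem. Take $T''$ from Lemma~\ref{l:dyadic} with $\ve=\ve_T$. Apply Lemma~\ref{l:accurate} to every call. Apply Lemma~\ref{l:round}(a) to $T''$, conditionally on the past, in every round where its hypothesis holds. The total failure probability is at most
\[
 \delta/2+3\lambda^8n2^\kappa e^{-\lambda}+2\lambda^5n^2e^{-\lambda}\le\delta
\]
when $C_0$ is large enough.

Outside the failure event, the risk never increases, by~\eqref{eq:gain}. The gap $R(f)-R(T'')$ is multiplied by at most $1-\lambda^{-3}$ in every round in which it is at least $\lambda^{21}\ve_T$. After $\lambda^4$ rounds it is at most $\max\{\lambda^{21}\ve_T,e^{-\lambda}\}$, and $e^{-\lambda}\le1/(2n)\le\ve_T$. Adding $R(T'')-R(T)\le2\lambda^2\ve_T$ completes the proof.

\section{Proof of Theorem~\ref{th:lower}}
\label{pr:lower}

Ignore the leaves of mass zero. Fix numbers $\Delta_\ell\in(0,1/2]$, draw independent uniform signs $\sigma_\ell$, and let $\eta=(1+\sigma_\ell\Delta_\ell)/2$ on $\ell$. Let $N_\ell$ be the expected number of queries in $\ell$, averaged over the signs. Then $N_\ell\le nw_\ell$ and $\sum_\ell N_\ell\le N$.

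Flipping $\sigma_\ell$ changes the law of one label in $\ell$ by a Kullback--Leibler divergence of $\Delta_\ell\ln\frac{1+\Delta_\ell}{1-\Delta_\ell}\le4\Delta_\ell^2$, and it affects no other observation. Consider the total variation distance between the laws of the sampler's observations before and after the flip, averaged over the signs. By the chain rule and the inequalities of Pinsker and Jensen, it is at most $\sqrt{2\Delta_\ell^2N_\ell}\le\frac12+\Delta_\ell^2N_\ell$. So the expected fraction of $\ell$ on which $\fhat$ differs from the Bayes label is at least $\frac14-\frac12\Delta_\ell^2N_\ell$. On average over the signs,
\begin{equation}
\label{eq:assouad}
 \E\,\scE(\fhat)\ge\frac14\sum_\ell w_\ell\Delta_\ell-\frac12\sum_\ell w_\ell\Delta_\ell^3N_\ell .
\end{equation}

We make two choices of the $\Delta_\ell$. First take $\Delta_\ell=\frac12\min\{1,(nw_\ell)^{-1/2}\}$. Then $\Delta_\ell^2N_\ell\le1/4$, and~\eqref{eq:assouad} is at least $e_1/16$, where $e_1=\sum_\ell\min\{w_\ell,\sqrt{w_\ell/n}\}$.

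For the second choice, let $\tau>0$ solve
\[
 \sum_\ell\min\bigl\{w_\ell,\tau^{1/3}w_\ell^{2/3}\bigr\}=\tau N .
\]
A solution exists because the left-hand side divided by $\tau$ decreases continuously from $\infty$ to $0$. Take $\Delta_\ell=\frac12\min\{1,(\tau/w_\ell)^{1/3}\}$. Then $w_\ell\Delta_\ell^3\le\tau/8$, and~\eqref{eq:assouad} is at least $\tau N/8-\tau N/16=\tau N/16$.

Finally, use $L=\{\ell:w_\ell>\max\{\tau,1/n\}\}$ in~\eqref{eq:rate}. The leaves with $w_\ell\le1/n$ and the middle term together contribute at most $e_1$. The leaves with $w_\ell\le\tau$ contribute at most $\tau N$. The last term is at most $\tau N$, because $\sum_{\ell\in L}w_\ell^{2/3}\le\tau^{2/3}N$. Thus $\ve_T\le e_1+2\tau N$. One of the two choices therefore gives an average excess risk of at least $\ve_T/48$, and some choice of signs attains this value.

\section{Proof of Theorem~\ref{th:fast}}
\label{pr:fast}

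(a) Repeat the argument at the end of Appendix~\ref{pr:upper} with $\ve=\ve'_T$ and Lemma~\ref{l:round}(b). It gives
\[
 R(\fhat)-R(T'')\le\max\bigl\{\scE(T''),\;\lambda^{30}G\ve'_T/h\bigr\}.
\]
The claim follows from $\scE(T'')\le\scE(T)+2\lambda^2\ve'_T$.

(b) Use the first attribute to divide each leaf $\ell$ of positive mass into $q_\ell$ slabs of equal mass, where $q_\ell\ge4$ is even. Independently in each leaf, give label $1$ to one uniformly random slab and label $0$ to the others. This defines $T^+$. Cutting each leaf into at most three parts multiplies each term of~\eqref{eq:fastrate} by at most $3$, so $\ve'_{T^+}\le3\ve'_T$.

Let $N_\ell$ be the expected number of queries in $\ell$. The first $q_\ell/2$ queries in $\ell$ hit the positive slab with probability at most $1/2$. More than $q_\ell/2$ queries are made in $\ell$ with probability at most $2N_\ell/q_\ell$. If neither event occurs, then given the observations the positive slab is uniform among $j\ge2$ unqueried slabs. Each point of these slabs is misclassified with conditional probability at least $1/j$, which costs $w_\ell/q_\ell$ in total. Hence
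\[
 \E\,R(\fhat)\ge\sum_\ell\frac{w_\ell}{q_\ell}\left(\frac12-\frac{2N_\ell}{q_\ell}\right).
\]
With $q_\ell=8\lceil nw_\ell\rceil$, this is at least $M_T(1/n)/64$.

Alternatively, let $\tau>0$ solve $\sum_\ell\min\{w_\ell,\sqrt{\tau w_\ell}\}=\tau N$, and take $q_\ell=16\lceil\sqrt{w_\ell/\tau}\,\rceil$. Then $w_\ell/q_\ell\ge\frac1{32}\min\{w_\ell,\sqrt{\tau w_\ell}\}$ and $w_\ell/q_\ell^2\le\tau/256$. The bound is then at least $\tau N/64-\tau N/128=\tau N/128$.

As in Appendix~\ref{pr:lower}, the set $L=\{\ell:w_\ell>\max\{\tau,1/n\}\}$ shows that $\ve'_T\le M_T(1/n)+2\tau N$. One of the two choices thus gives at least $\ve'_T/320$.

\section{Proof of Theorem~\ref{th:dim}}
\label{pr:dim}

We hide one structured block among $K$ blocks, in such a way that any small set of its labels looks like noise.

\emph{Construction.} Let $\beta=2^{-4q}$. Draw $K^4$ uniform random words of $\{0,1\}^{d'}$. By Hoeffding's inequality and the union bound, for some $d'=O_q(\ln K)$ there is an outcome $\mathcal V$ such that
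\begin{equation}
\label{eq:bias}
 \Bigl|\frac1{d'}\sum_{j=1}^{d'}(-1)^{\sum_{v\in W}v_j}\Bigr|\le\beta\qquad\text{for all }W\subseteq\mathcal V\text{ with }1\le|W|\le q+1 .
\end{equation}
In particular, the words are distinct. Let $X$ be uniform on $\{0,1\}^{\log_2K}\times\mathcal V$, and call its first component the \emph{block}.

We choose a deterministic labeling at random. Pick a uniform block $z^*$. Let $H(v)$ list the bits of $v$ at $2\log_2K$ i.i.d.\ uniform positions. For each value $\omega$ of $H$, independently, let $\chi_\omega(v)$ be the parity of the bits of $v$ at $\lceil(\log_2K)/q\rceil$ i.i.d.\ uniform positions. The point $(z^*,v)$ gets label $\chi_{H(v)}(v)$. The points of the other blocks get independent fair labels.

The tree $T$ first isolates $z^*$ along a path. The side leaves of this path have masses $1/2,1/4,\dots,1/K$ and carry their majority labels. Inside $z^*$ the tree computes the labels exactly, using at most $2K^{2+1/q}$ leaves of total mass $1/K$. So $R(T)\le\frac12-\frac1{2K}$. By H\"older's inequality,
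\[
 \sum_\ell w_\ell^{2/3}\le O(1)+(2K^{1/q})^{1/3},\qquad\sum_\ell w_\ell^{1/2}\le O(1)+(2K^{1+1/q})^{1/2},
\]
which gives the claimed bounds on $S_{2/3}$ and $S_{1/2}$. It suffices to prove that $\E\,R(\fhat)\ge\frac12-o(1/K)$ on average over the labeling.

\emph{Two consequences of~\eqref{eq:bias}.} The indicator that $q+1$ bits are all equal is $2^{-q}$ times the sum of the characters of even degree. Hence $q+1$ distinct words agree at a random position with probability at most $2^{-q}+\beta\le2^{1-q}$. They share a value of $H$ with probability at most $K^{-2(q-1)}$.

Next, for a nonempty set $W$ of at most $q$ words, $\bigl|\E(-1)^{\sum_{v\in W}\chi_\omega(v)}\bigr|\le\beta^{(\log_2K)/q}=K^{-4}$. By Fourier inversion, $\chi_\omega$ produces any given pattern on $j\le q$ words with probability at least $2^{-j}(1-2^qK^{-4})$. Call a set of words \emph{spread} if no $q+1$ of them share a value of $H$. There are at most $K^2$ values of $H$. So, given $H$, every label pattern on a spread set has at least $1-2^qK^{-2}$ times its probability under fair coins.

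\emph{Error inside $z^*$.} Let $(z^*,V)$ be a test point, with $V$ uniform on $\mathcal V$. Consider the null experiment in which the labels in block $z^*$ are also fair coins. There the queries are independent of $(z^*,H,V)$, and the test point is misclassified with probability at least $\frac12(1-N/K^4)$.

Let $J=K^{2-5/q}$. In the null experiment, more than $J$ queries fall in block $z^*$ with probability at most $N/(KJ)\le K^{-1/q}$. Hence the set formed by $V$ and the words queried in block $z^*$ fails to be spread with probability at most
\[
 K^{-1/q}+(J+1)^{q+1}K^{-2(q-1)}=o(1).
\]
An outcome of either experiment consists of $z^*$, $H$, $V$, the stream of instances, the sampler's coins, the answers to its queries, and the test label. Every outcome in which that set is spread has, in the real experiment, at least $1-2^qK^{-2}$ times its null probability. So in the real experiment the test point is misclassified with probability at least $\frac12-o(1)$.

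\emph{Error outside $z^*$.} Each unqueried point outside $z^*$ is misclassified with probability $1/2$. The queried points have total mass at most $N/K^5\le K^{-2}$. Altogether,
\[
 \E\,R(\fhat)\ge\frac1K\Bigl(\frac12-o(1)\Bigr)+\frac12\Bigl(1-\frac1K-\frac1{K^2}\Bigr)=\frac12-o(1/K).
\]

\section{Proof of Theorem~\ref{th:online}}
\label{pr:online}

Epoch $j\ge0$ consists of the steps $2^j,\dots,2^{j+1}-1$. In this epoch, run Patch with $n=2^j$, $N=\lfloor B2^{j-1}\rfloor$, $\delta=2^{-j}$ and $G=\lambda^3$. If $N=0$, make no queries and output the constant classifier $0$. Use the output to predict throughout epoch $j+1$.

At any step $t$ of epoch $j$, at most $\sum_{i\le j}B2^{i-1}\le Bt$ labels have been queried. If $N\ge1$, then $N\ge B2^j/4$. By Theorem~\ref{th:upper} and~\eqref{eq:rate}, the expected risk of the output then exceeds $R(T)$ by at most
\[
 (j+2)^{O(d)}\,2^{-j/2}\left(\sqrt{S_{1/2}(T)}+\sqrt{S_{2/3}(T)/B}\right).
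\]
If $N=0$, then $B2^j<2$, and the same bound holds trivially because $S_{2/3}\ge1$. Multiplying by the length $2^{j+1}$ of the next epoch and summing over $j<\log_2t$ gives the result.

\begin{thebibliography}{99}
\bibitem{AMV26} S.~I. Amoukou, S.~Mishra, and M.~Veloso. Correcting split selection in online decision trees via anytime-valid inference. arXiv:2605.31239, 2026.
\bibitem{BHV10} M.-F. Balcan, S.~Hanneke, and J.~W. Vaughan. The true sample complexity of active learning. \emph{Machine Learning}, 80, 2010.
\bibitem{BB01} I.~Benjamini and N.~Berger. The diameter of long-range percolation clusters on finite cycles. \emph{Random Structures \& Algorithms}, 19, 2001.
\bibitem{B04} M.~Biskup. On the scaling of the chemical distance in long-range percolation models. \emph{Annals of Probability}, 32, 2004.
\bibitem{BMSS26} H.~Black, A.~Mazumdar, B.~Saha, and G.~So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.
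\bibitem{CN08} R.~Castro and R.~Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Information Theory}, 54, 2008.
\bibitem{CWN05} R.~Castro, R.~Willett, and R.~Nowak. Faster rates in regression via active learning. In \emph{NIPS}, 2005.
\bibitem{DF23} S.~Dasgupta and Y.~Freund. Active learning using region-based sampling. arXiv:2303.02721, 2023.
\bibitem{DH08} S.~Dasgupta and D.~Hsu. Hierarchical sampling for active learning. In \emph{ICML}, 2008.
\bibitem{DR16} R.~De~Rosa. Confidence decision trees via online and active learning for streaming (BIG) data. arXiv:1604.03278, 2016.
\bibitem{DH00} P.~Domingos and G.~Hulten. Mining high-speed data streams. In \emph{KDD}, 2000.
\bibitem{H25} S.~Hanneke. Agnostic active learning is always better than passive learning. In \emph{NeurIPS}, 2025.
\bibitem{HY15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
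\bibitem{HW87} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.
\bibitem{K01} J.~Kleinberg. Small-world phenomena and the dynamics of information. In \emph{NIPS}, 2001.
\bibitem{KUB15} S.~Kpotufe, R.~Urner, and S.~Ben-David. Hierarchical label queries with data-dependent partitions. In \emph{COLT}, 2015.
\bibitem{LCK17} A.~Locatelli, A.~Carpentier, and S.~Kpotufe. Adaptivity to noise parameters in nonparametric active learning. In \emph{COLT}, 2017.
\bibitem{MM00} Y.~Mansour and D.~McAllester. Generalization bounds for decision trees. In \emph{COLT}, 2000.
\bibitem{M12} S.~Minsker. Plug-in approach to active learning. \emph{JMLR}, 13, 2012.
\bibitem{NN93} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Computing}, 22, 1993.
\bibitem{SN06} C.~Scott and R.~Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Information Theory}, 52, 2006.
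\bibitem{SM26} A.~Soltani Moakhar, T.~Laoaron, F.~Ghahremani, K.~Banihashem, and M.~Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.
\bibitem{T90} S.~K. Thompson. Adaptive cluster sampling. \emph{J. American Statistical Association}, 85, 1990.
\bibitem{TH22} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{ICML}, 2022.
\bibitem{XGT26} Z.~Xu, S.~Ghosh, and Y.~S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
\bibitem{ZBPH14} I.~\v{Z}liobait\.{e}, A.~Bifet, B.~Pfahringer, and G.~Holmes. Active learning with drifting streaming data. \emph{IEEE Trans. Neural Networks and Learning Systems}, 25, 2014.
\end{thebibliography}

\end{document}
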